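\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Submatrices with the best-bounded inverses]{\bf Submatrices with the best-bounded inverses: the exact bound and the equality criterion for $\mathbb{C}^{n \times 2}$ and $\mathbb{H}^{n \times 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the two-column problem of Goreinov, Tyrtyshnikov and Zamarashkin over the complex numbers and over the quaternions. For every $n \geq 4$ we find the largest possible spectral norm of the best-bounded inverse $2 \times 2$ submatrix of an $n \times 2$ matrix with orthonormal columns, together with all matrices attaining it. Both results follow from the solution of the associated extremal problem for closed $n$-gons in $\mathbb{R}^d$, for all $n \geq 4$ and $d \geq 3$. The main tool is a Tur\'an-type theorem for nonnegative matrices with few positive eigenvalues.
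\end{abstract}

\maketitle

\section{Introduction}

Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ1997} conjectured that a real $n \times k$ matrix with orthonormal columns always contains a $k \times k$ submatrix whose inverse has spectral norm at most $\sqrt n$. For $k = 2$ the real problem is now fully understood. Sengupta and Pautov \cite{SP2026} proved the bound, Nesterenko \cite{N2026a} described the cases of equality, and Sun \cite{Sun2026} gave a constructive weighted version. The conjecture is also known for $n \leq 7$ \cite{ABDLR2026}.

Over $\mathbb{C}$ the bound $\sqrt n$ fails already for two columns. Nesterenko \cite{N2024} restated the two-column problem as an extremal problem for closed polygons, planar in the real case and spatial in the complex one. In \cite{N2026b} he proved the asymptotically tight complex bound $\sqrt{n/\alpha}$, where $\alpha = 2 - 2/\sqrt3$. Here we find the exact answer and all extremal configurations for every $n$, in every dimension $d \geq 3$. Unlike in the plane, the answer depends on how $n$ divides into $d+1$ parts. We prove nothing new about the real conjecture for $3 \leq k \leq n-3$.

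The following notation is used throughout. For $n \geq 3$ and $d \geq 2$ put $m = \min(n, d+1)$ and write
\begin{equation}\label{part}
n = p_1 + \ldots + p_m, \qquad p_l \in \{ \lfloor n/m \rfloor, \lceil n/m \rceil \}.
\end{equation}
Let $s = s(n,d) \geq 0$ be the root of the equation
\begin{equation}\label{eqs}
\sum_{l=1}^m \frac{p_l}{p_l + s} + \frac{s}{n+3s} = 3.
\end{equation}
For $s \geq 0$ the derivative of the left-hand side equals
$\sum_l p_l \big( (n+3s)^{-2} - (p_l+s)^{-2} \big) < 0$,
so this side decreases from $m$ to $1/3$. Hence the root exists, is unique, and is positive exactly when $m \geq 4$. Put
\begin{equation*}
\kappa = \kappa(n,d) = n + 2s, \qquad \rho_l = \frac12 + \frac{n+3s}{2(p_l+s)}.
\end{equation*}
We call vectors $w_1, \ldots, w_n \in \mathbb{R}^d$ a \emph{balanced configuration} if they consist of $m$ vectors $u_1, \ldots, u_m$, repeated $p_1, \ldots, p_m$ times, such that
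\begin{equation}\label{bal}
|u_l| = \frac{\rho_l}{\kappa}, \qquad
(u_l, u_{l'}) = \frac{(\rho_l - 2)(\rho_{l'} - 2) - 2}{\kappa^2} \quad \text{for } l \neq l'.
\end{equation}
We will see that such a configuration exists. It is unique up to a permutation and an orthogonal transformation, since its Gram matrix is prescribed.

For $\mathbb{F} = \mathbb{C}$ or $\mathbb{H}$, the \emph{Hopf image} of a row $(\xi, \eta) \in \mathbb{F}^2$ is the vector
\begin{equation*}
(\, |\xi|^2 - |\eta|^2, \; 2 \bar\xi \eta \,) \in \mathbb{R} \times \mathbb{F} = \mathbb{R}^d,
\end{equation*}
where $d = 3$ for $\mathbb{C}$ and $d = 5$ for $\mathbb{H}$.

\begin{proposition}\label{pr1}
Let $n \geq 4$, and let $(\mathbb{F}, d)$ be $(\mathbb{C}, 3)$ or $(\mathbb{H}, 5)$. Every matrix $A \in \mathbb{F}^{n \times 2}$ with $A^* A = I$ has a $2 \times 2$ submatrix whose inverse has spectral norm at most $\sqrt{\kappa(n,d)}$. This bound is attained for every $n \geq 4$. The smallest norm of an inverse equals $\sqrt{\kappa(n,d)}$ if and only if the Hopf images of the rows of $A$ form a balanced configuration.
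\end{proposition}

Thus the rows of an extremal complex matrix form four groups, of sizes as equal as possible, and within a group they differ only by unimodular factors. The first values of the constant are as follows.
\begin{equation*}
\begin{array}{c|ccccc}
n & 4 & 5 & 6 & 7 & 8 \\ \hline
\kappa(n,3) & 3+\sqrt3 & 5.847\ldots & 7 & 8.201\ldots & 6 + 2\sqrt3
\end{array}
\end{equation*}
For $n = 6$, for example, the balanced configuration consists of the vectors $\frac17 (2, \pm\sqrt5, 0)$, taken once each, and $\frac17(-1, 0, \pm\sqrt3)$, taken twice each. If $4$ divides $n$, then $\kappa(n,3) = n/\alpha$, which is the bound of \cite{N2026b}. For all other $n$ we have $\kappa(n,3) < n/\alpha$, because $p/(p+s)$ is strictly concave in $p$.

Proposition \ref{pr1} is a special case of the following statement about polygons. Edges of zero length are allowed.

\begin{proposition}\label{pr2}
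Let $n \geq 4$ and $d \geq 3$. Suppose that $w_1, \ldots, w_n \in \mathbb{R}^d$ satisfy
\begin{equation}\label{poly}
\sum_{i=1}^n w_i = 0, \qquad \sum_{i=1}^n |w_i| = 2.
\end{equation}
Then
\begin{equation}\label{main}
\max_{i \neq j} \big( |w_i| + |w_j| - |w_i + w_j| \big) \geq \frac{2}{\kappa(n,d)},
\end{equation}
with equality if and only if $w_1, \ldots, w_n$ is a balanced configuration. A balanced configuration exists and satisfies \eqref{poly}.
\end{proposition}

If $d+1$ divides $n$, the right-hand side of \eqref{main} equals $\frac{2}{n}\big(2 - \sqrt{2(d-1)/d}\,\big)$. For $d = 2$ the root of \eqref{eqs} is $s = 0$, whatever the sizes of the three parts. Our formulas then turn into the bound $2/n$ of \cite{SP2026} and the magnitudes $\frac1{2n} + \frac1{2p_l}$ of \cite{N2026a}. This explains why the cluster sizes are arbitrary in the plane but not in higher dimensions.

The passage from polygons to matrices is the one used in \cite{N2024}, and goes back to \cite{HK1997}. If $w = (t,u) \in \mathbb{R} \times \mathbb{F}$ is the Hopf image of a row $a$, then
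\begin{equation*}
a^* a = \frac{|w|}{2} I + \frac12 \left( \begin{matrix} t & u \\ \bar u & -t \end{matrix} \right).
\end{equation*}
The last matrix depends linearly on $w$ and has eigenvalues $\pm |w|$. So $A^*A = I$ is equivalent to \eqref{poly}, and the smallest singular value of the submatrix $A_{ij}$ formed by rows $i$ and $j$ satisfies
\begin{equation}\label{rel}
\sigma_2^2(A_{ij}) = \frac{|w_i| + |w_j| - |w_i + w_j|}{2}.
\end{equation}
Every vector of $\mathbb{R}^d$ is a Hopf image, so Proposition \ref{pr2} implies Proposition \ref{pr1}.

The extremal matrices also give examples with any other nontrivial number of columns.

\begin{corollary}\label{co}
For all $2 \leq k \leq n-2$ there is a complex $n \times k$ matrix with orthonormal columns in which the inverse of every nonsingular $k \times k$ submatrix has spectral norm at least $\sqrt{\kappa(n,3)} > \sqrt n$. For $k = 2$ and $k = n-2$ this value is the largest possible.
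\end{corollary}

We make no claim of optimality for other $k$. Indeed, as reported in \cite{Sun2026}, no bound $C\sqrt n$ holds over $\mathbb{C}$ uniformly in $k$.

The induction on $n$, its division into Cases A and B, and the auxiliary nonnegative matrix in Case B are adapted from \cite{SP2026}. Reading the extremal configurations off a block structure of this matrix is the idea of \cite{N2026a}. In those papers the matrix is analyzed by the Perron--Frobenius theorem, which takes no account of the fact that cluster sizes are integers. The new ingredient is Lemma \ref{le} below, which does. It plays the role of Tur\'an's theorem, with the number of positive eigenvalues in place of the independence number.

\section{Proof}

We begin with the matrix lemma. Let $E_p$ denote the $p \times p$ all-ones matrix.

\begin{lemma}\label{le}
Let $s > 0$ and $1 \leq m \leq n$ be arbitrary, and let $p_1, \ldots, p_m$ be as in \eqref{part}. Let $M$ be a real symmetric $n \times n$ matrix with positive diagonal and at most $m$ positive eigenvalues. Suppose that for all $i$ and $j$
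\begin{equation}\label{hyp}
0 \leq M_{ij} \leq \frac{M_{ii} + M_{jj}}{2}, \qquad s M_{ii} + \sum_{l=1}^n M_{il} = 1.
\end{equation}
Then
\begin{equation*}
\tr M \leq \sum_{l=1}^m \frac{p_l}{p_l + s}.
\end{equation*}
Equality holds if and only if, after a renumbering of the indices,
\begin{equation}\label{blck}
M = \frac{E_{p_1}}{p_1 + s} \oplus \ldots \oplus \frac{E_{p_m}}{p_m + s}.
\end{equation}
\end{lemma}

\textbf{Proof.} Put
\begin{equation*}
a_i = M_{ii}, \quad r_i = \sum_j M_{ij}, \quad b_i = \frac{a_i}{r_i}, \quad \theta_{ij} = \frac{2M_{ij}}{a_i + a_j} \in [0,1].
\end{equation*}
The second condition in \eqref{hyp} gives
\begin{equation}\label{ab}
r_i = \frac{1}{1 + s b_i}, \qquad a_i = \frac{b_i}{1 + s b_i}.
\end{equation}
For the matrix \eqref{blck}, the number $1/b_i$ is the size of the block containing $i$. We also put
\begin{equation*}
c = \lfloor n/m \rfloor, \qquad K = c(c+1), \qquad g(b) = (1 - cb)\big((c+1)b - 1\big),
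\end{equation*}
and introduce the nonnegative quantities
\begin{equation*}
V_{ij} = (b_i - b_j)^2 + 2(1 - \theta_{ij}) b_i b_j,
\end{equation*}
\begin{equation*}
V = \frac12 \sum_{i,j} M_{ij} V_{ij}, \qquad
U = \frac12 \sum_{i,j} M_{ij} (1 - \theta_{ij})(b_i + b_j).
\end{equation*}
All double sums run over ordered pairs.

\smallskip
\textbf{Step 1.} We show that
\begin{equation}\label{step1}
\sum_i b_i + U + sV \leq m.
\end{equation}

The matrix $B$ with entries $M_{ij}/\sqrt{r_i r_j}$ is congruent to $M$, so it has at most $m$ positive eigenvalues. We have $2\lambda - \lambda^2 \leq 1$ for all real $\lambda$, and $2\lambda - \lambda^2 < 0$ for $\lambda < 0$. Hence
\begin{equation}\label{trB}
\tr (2B - B^2) \leq m,
\end{equation}
and equality holds only if $B$ is an orthogonal projection of rank $m$.

By \eqref{ab},
\begin{equation*}
\tr B = \sum_i b_i = \sum_{i,j} M_{ij} \frac{b_i}{r_i}
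= \frac12 \sum_{i,j} M_{ij} \big( b_i + b_j + s b_i^2 + s b_j^2 \big),
\end{equation*}
\begin{equation*}
\tr B^2 = \frac12 \sum_{i,j} M_{ij} \theta_{ij} \frac{a_i + a_j}{r_i r_j}
= \frac12 \sum_{i,j} M_{ij} \theta_{ij} \big( b_i + b_j + 2 s b_i b_j \big).
\end{equation*}
Therefore $\tr B - \tr B^2 = U + sV$, and \eqref{step1} is the same inequality as \eqref{trB}.

\smallskip
\textbf{Step 2.} We show that
\begin{equation}\label{step2}
\sum_i r_i \, g(b_i) \leq K V.
\end{equation}
The term $g(b_i)$ is positive exactly when $c < 1/b_i < c+1$. So this inequality says that fractional block sizes force $V$ to be large.

Suppose first that $c = 1$. Then $r_i \, g(b_i) = (2b_i - 1) \sum_{j \neq i} M_{ij}$, so the left-hand side of \eqref{step2} equals $\sum_{i \neq j} M_{ij}(b_i + b_j - 1)$. For $i \neq j$ we have $r_i \geq a_i + M_{ij}$ and $r_j \geq a_j + M_{ij}$, whence
\begin{equation*}
\frac1{b_i} + \frac1{b_j} \geq 2 + M_{ij} \Big( \frac1{a_i} + \frac1{a_j} \Big) \geq 2 + 2\theta_{ij}.
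\end{equation*}
It follows that
\begin{equation*}
V_{ij} = (b_i + b_j)^2 - (2 + 2\theta_{ij}) b_i b_j \geq (b_i + b_j)^2 - (b_i + b_j) \geq b_i + b_j - 1.
\end{equation*}
Since $K = 2$, this proves \eqref{step2}.

Now let $c \geq 2$. Put $b_* = \frac{1}{2(c+1)}$. Call an index $i$ \emph{large} if $b_i \geq b_*$, and \emph{small} otherwise. Define
\begin{equation*}
\delta_{ij} = \frac{a_j - a_i}{a_j + a_i} \ \text{ if $i$ and $j$ are both large}, \qquad \delta_{ij} = 0 \ \text{ otherwise}.
\end{equation*}

Let $\psi$ be the $1$-periodic function equal to $x(1-x)$ on $[0,1]$. It is subadditive: for $x, y \in [0,1]$, the difference $\psi(x) + \psi(y) - \psi(x+y)$ is $2xy$ if $x + y \leq 1$, and $2(1-x)(1-y)$ otherwise. Moreover,
\begin{equation*}
(x - c)(c + 1 - x) \leq \psi(x) \leq x \quad \text{for all } x \geq 0.
\end{equation*}

Fix a large index $i$ and put
\begin{equation*}
x_j = (1 - \delta_{ij}) \frac{M_{ij}}{a_i}, \qquad
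\phi = \frac1{r_i} \sum_j M_{ij} \delta_{ij}, \qquad
h_i = (2c+1) b_i - 2.
\end{equation*}
Then $x_j = \theta_{ij}$ for large $j$, and $x_j = M_{ij}/a_i$ for small $j$. The sum $y = \sum_j x_j$ equals $(1 - \phi)/b_i$, so
\begin{equation*}
g(b_i) - h_i \phi - \phi^2 = b_i^2 (y - c)(c + 1 - y) \leq b_i^2 \sum_j \psi(x_j).
\end{equation*}
Multiply this by $r_i$. We have $r_i b_i^2 = a_i b_i$, and $r_i \phi^2 \leq \sum_j M_{ij} \delta_{ij}^2$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{row}
r_i \, g(b_i) \leq \sum_j M_{ij} C_{ij},
\end{equation}
where
\begin{equation*}
C_{ij} =
\begin{cases}
b_i (1 - \theta_{ij})(1 - \delta_{ij}) + h_i \delta_{ij} + \delta_{ij}^2, & \text{$i$ and $j$ large}, \\
b_i, & \text{$i$ large, $j$ small}, \\
g(b_i), & \text{$i$ small}.
\end{cases}
\end{equation*}
For small $i$, \eqref{row} holds trivially, with equality. So \eqref{step2} will follow once we check that
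\begin{equation}\label{pair}
C_{ij} + C_{ji} \leq K V_{ij} \quad \text{for all } i, j.
\end{equation}
We may assume $b_i \leq b_j$. Put $\Delta = b_j - b_i$, and note that $g$ is negative and increasing on $[0, b_*]$.

(i) If both indices are small, the left-hand side of \eqref{pair} is negative.

(ii) Let $i$ be small and $j$ large. Using $V_{ij} \geq \Delta^2$ and $\Delta - K\Delta^2 \leq \frac1{4K}$, we get
\begin{equation*}
\begin{split}
C_{ij} + C_{ji} - K V_{ij} &\leq g(b_i) + b_i + \Delta - K \Delta^2 \\
&\leq g(b_*) + b_* + \frac1{4K} = \frac{1 - c^2}{4K} < 0.
\end{split}
\end{equation*}

(iii) Let both indices be large, and write $\theta = \theta_{ij}$ and $\delta = \delta_{ij} = -\delta_{ji}$. By \eqref{ab} we have $1 \leq a_j/a_i \leq b_j/b_i$, so
\begin{equation}\label{del}
0 \leq \delta \leq \frac{\Delta}{b_i + b_j} \leq (c+1)\Delta.
\end{equation}
Next,
\begin{equation*}
\begin{split}
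C_{ij} + C_{ji} &= (1 - \theta)(b_i + b_j + \Delta\delta) - (2c+1)\Delta\delta + 2\delta^2 \\
&\leq (1 - \theta)(b_i + b_j) - 2c\Delta\delta + 2\delta^2.
\end{split}
\end{equation*}
Since $c \geq 2$, we have $1/b_i + 1/b_j \leq 4(c+1) \leq 2K$, that is, $b_i + b_j \leq 2K b_i b_j$. Also, by \eqref{del},
\begin{equation*}
2c\Delta\delta + K\Delta^2 \geq \frac{3c}{c+1}\,\delta^2 \geq 2\delta^2.
\end{equation*}
Hence $C_{ij} + C_{ji} \leq 2K(1-\theta) b_i b_j + K\Delta^2 = K V_{ij}$. This proves \eqref{pair} and \eqref{step2}.

\smallskip
\textbf{Step 3.} For every $b > 0$, clearing the denominator verifies the identity
\begin{equation}\label{id}
(c+s)(c+1+s) \frac{b}{1 + sb} - s = K b + s \, \frac{g(b)}{1 + sb}.
\end{equation}
Sum it over $b = b_1, \ldots, b_n$, and apply \eqref{ab}, \eqref{step2} and \eqref{step1}:
\begin{equation}\label{fin}
(c+s)(c+1+s) \tr M - sn \leq K \Big( \sum_i b_i + sV \Big) \leq K(m - U).
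\end{equation}
On the other hand, $p_l \in \{c, c+1\}$, so $g(1/p_l) = 0$. Taking $b = 1/p_l$ in \eqref{id}, multiplying by $p_l$ and summing over $l$, we obtain
\begin{equation*}
(c+s)(c+1+s) \sum_l \frac{p_l}{p_l + s} - sn = Km.
\end{equation*}
Comparison with \eqref{fin} gives the required bound on $\tr M$.

Suppose that the bound is attained. Then $U = 0$ and \eqref{trB} is an equality, so $M$ is positive semidefinite of rank $m$. If $M_{ij} > 0$, then $U = 0$ forces $\theta_{ij} = 1$. This means that $(e_i - e_j)^T M (e_i - e_j) = 0$, so rows $i$ and $j$ of $M$ coincide. Conversely, if these rows coincide, then $M_{ij} = M_{jj} > 0$.

Thus $M$ is a direct sum of constant positive blocks, and there are $m$ of them. By \eqref{hyp}, a block of size $p$ equals $E_p/(p+s)$ and has trace $p/(p+s)$. This function of $p$ is strictly concave, so the total trace is maximal only if the block sizes differ by at most one. This gives \eqref{blck}. The matrix \eqref{blck} clearly attains the bound, and the lemma is proved.

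\medskip

We turn to Proposition \ref{pr2}. Fix $d \geq 3$ and use induction on $n$. Only inequality \eqref{main} is needed as the inductive hypothesis, so we can start from $n = 3$. Here $\kappa(3,d) = 3$, and the left-hand side of \eqref{main} equals $2 - 2\min_i |w_i| \geq 2/3$.

Let $n \geq 4$. Write $s, \kappa$ for the parameters of $n$, and $s', \kappa'$ for those of $n-1$. We claim that
\begin{equation}\label{mono}
s > s', \quad \text{that is,} \quad \kappa > \kappa' + 1.
\end{equation}
Evaluate the left-hand side of \eqref{eqs} at $s'$, and pass from $n-1$ to $n$. Its last term decreases by
\begin{equation*}
\frac{s'}{(n - 1 + 3s')(n + 3s')}.
\end{equation*}
If $n \leq d+1$, a new part of size one appears, and the sum increases by $1/(1+s')$. If $n > d+1$, then $s' > 0$ and one part grows from some $p < n-1$ to $p+1$, so the sum increases by
\begin{equation*}
\frac{s'}{(p + s')(p + 1 + s')}.
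\end{equation*}
In both cases the increase exceeds the decrease. So for $n$ the left-hand side of \eqref{eqs} is greater than $3$ at $s'$, which gives \eqref{mono}.

Now let $w_1, \ldots, w_n$ satisfy \eqref{poly}.

\smallskip
\textbf{Case A.} Some edge is short, say $|w_1| \leq 1/\kappa$. We show that \eqref{main} holds strictly.

Order $\mathbb{R} \times \mathbb{R}^d$ by the Lorentz cone $\mathcal{C} = \{ (t,x) : t \geq |x| \}$, writing $X \succeq Y$ if $X - Y \in \mathcal{C}$. The points $X_i = (|w_i|, w_i)$ lie on the boundary of $\mathcal{C}$, and their sum is $Q = (2, 0)$. For any $\mu$,
\begin{equation}\label{cone}
X_i + X_j \succeq \mu Q \iff |w_i| + |w_j| - |w_i + w_j| \geq 2\mu.
\end{equation}
Since $|w_1| Q - X_1 = (|w_1|, -w_1) \in \mathcal{C}$, we have
\begin{equation*}
Q' := X_2 + \ldots + X_n \succeq \Big( 1 - \frac1\kappa \Big) Q.
\end{equation*}
In particular, $Q'$ is an interior point of $\mathcal{C}$. Hence there is an invertible linear map $\Lambda$ with $\Lambda \mathcal{C} = \mathcal{C}$ and $\Lambda Q' = Q$, namely a positive multiple of a Lorentz boost.

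This map preserves the boundary of $\mathcal{C}$, so $\Lambda X_i = (|w_i'|, w_i')$ for some vectors $w_2', \ldots, w_n'$. They form a closed polygon of perimeter $2$. By the inductive hypothesis and \eqref{cone}, $\Lambda(X_i + X_j) \succeq Q/\kappa'$ for some distinct $i, j \geq 2$. Applying $\Lambda^{-1}$, we find
\begin{equation*}
X_i + X_j \succeq \frac{Q'}{\kappa'} \succeq \frac{\kappa - 1}{\kappa'} \cdot \frac{Q}{\kappa}.
\end{equation*}
By \eqref{mono} and \eqref{cone}, $|w_i| + |w_j| - |w_i + w_j| > 2/\kappa$.

\smallskip
\textbf{Case B.} All edges satisfy $|w_i| > 1/\kappa$. Assume that
\begin{equation}\label{assm}
|w_i| + |w_j| - |w_i + w_j| \leq \frac2\kappa \quad \text{for all } i \neq j.
\end{equation}
It suffices to show that the configuration is then balanced and that \eqref{main} is an equality.

Put $v_i = \kappa w_i$ and $L_i = |v_i| > 1$, so that $\sum_i v_i = 0$ and $\sum_i L_i = 2\kappa$. Consider the $n \times n$ matrix $N$ with entries
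\begin{equation}\label{defN}
\begin{split}
N_{ij} &= \frac{|v_i + v_j|^2 - (L_i + L_j - 2)^2}{4} \\
&= 1 + \frac{(v_i, v_j)}{2} - \frac{(L_i - 2)(L_j - 2)}{2}.
\end{split}
\end{equation}
Its diagonal entries are $N_{ii} = 2L_i - 1 > 0$. Assumption \eqref{assm} says that $0 < L_i + L_j - 2 \leq |v_i + v_j|$, so $N_{ij} \geq 0$. Moreover,
\begin{equation}\label{upp}
\frac{N_{ii} + N_{jj}}{2} - N_{ij} = \frac{L_i L_j - (v_i, v_j)}{2} \geq 0.
\end{equation}
The second line of \eqref{defN} presents $N$ as a positive semidefinite matrix of rank at most $d+1$ minus another positive semidefinite matrix. Hence $N$ has at most $m = \min(n, d+1)$ positive eigenvalues.

Finally, $\sum_j (L_j - 2) = 2\kappa - 2n = 4s$, and therefore
\begin{equation}\label{sums}
\sum_j N_{ij} = n - 2s(L_i - 2) = n + 3s - s N_{ii}, \qquad \tr N = 3n + 8s.
\end{equation}

So the matrix $M = N/(n+3s)$ satisfies all assumptions of Lemma \ref{le}. By \eqref{eqs},
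\begin{equation*}
\tr M = 3 - \frac{s}{n+3s} = \sum_{l=1}^m \frac{p_l}{p_l + s}.
\end{equation*}
This is the case of equality in the lemma, so $M$ has the form \eqref{blck}.

If $i$ belongs to the $l$-th block, then $2L_i - 1 = (n+3s)/(p_l+s)$, that is, $L_i = \rho_l$. If $j$ belongs to the same block, then \eqref{upp} vanishes and $L_j = L_i$, so $v_j = v_i$. If $j$ belongs to another block, then $N_{ij} = 0$. By the second line of \eqref{defN}, this gives the inner products in \eqref{bal}. By the first line, it gives $L_i + L_j - |v_i + v_j| = 2$. Thus the configuration is balanced, and \eqref{main} is an equality.

\smallskip
It remains to prove that a balanced configuration exists and attains the bound. Define $N$ as $n+3s$ times the matrix \eqref{blck}. For $i$ in the $l$-th block put $L_i = \rho_l$ and $z_i = L_i - 2$. Then $L_i > 1$ and $N_{ii} = 2L_i - 1$. Both identities \eqref{sums} hold, the second one by \eqref{eqs}, and hence
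\begin{equation*}
\sum_i L_i = 2\kappa, \qquad \sum_i z_i = 4s.
\end{equation*}
Consider the matrix
\begin{equation*}
\Gamma = 2N + z z^T - 2E_n.
\end{equation*}
Its entries equal $\rho_l^2$ within the $l$-th block, and $(\rho_l - 2)(\rho_{l'} - 2) - 2$ between the $l$-th and $l'$-th blocks. So a balanced configuration is precisely a system of vectors with Gram matrix $\Gamma/\kappa^2$.

Let $\mathbf{1}$ be the all-ones vector. By \eqref{sums},
\begin{equation*}
\Gamma \mathbf{1} = 2(n \mathbf{1} - 2s z) + 4 s z - 2n \mathbf{1} = 0.
\end{equation*}
For $x \perp \mathbf{1}$ we have $x^T \Gamma x = 2 x^T N x + (z,x)^2 \geq 0$. Hence $\Gamma$ is positive semidefinite. Its columns are constant on the blocks and orthogonal to $\mathbf{1}$, so its rank is at most $m - 1 \leq d$.

Consequently, $\Gamma/\kappa^2$ is the Gram matrix of some $w_1, \ldots, w_n \in \mathbb{R}^d$. These vectors satisfy \eqref{poly}, because $\Gamma \mathbf{1} = 0$ and $\sum_i L_i = 2\kappa$. Formula \eqref{defN} holds for them by the definition of $\Gamma$. Therefore $|w_i| + |w_j| - |w_i + w_j|$ equals $2/\kappa$ for indices from different blocks, and it vanishes within a block. This completes the proof of Propositions \ref{pr1} and \ref{pr2}.

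\medskip

For Corollary \ref{co} we use series and parallel extensions, with the scaling found in \cite{N2025} for the real case. Let $W \subset \mathbb{C}^{\nu}$ be a subspace, and give the coordinates weights $q_1, \ldots, q_\nu \in (0,1)$. Call $W$ \emph{critical} if for every set $I$ of $\dim W$ indices there is a nonzero $x \in W$ with
\begin{equation}\label{crit}
\sum_{i \in I} |x_i|^2 - \sum_{i=1}^{\nu} q_i |x_i|^2 \leq 0.
\end{equation}

Let $\kappa = \kappa(n,3)$. Take one row from each of the four clusters of an extremal complex $n \times 2$ matrix. By \eqref{rel}, the column space of the resulting $4 \times 2$ matrix is critical for the weights $p_l/\kappa$.

A coordinate $x_i$ of weight $q = q' + q''$ can be replaced by two coordinates $x', x''$ of positive weights $q', q''$ in two ways. Both preserve criticality.

(i) Put $x' = x'' = x_i$. The dimension does not change. If $I$ contains both new indices, some nonzero vector of the new subspace vanishes on $I$. Otherwise \eqref{crit} reduces to the same inequality for $W$.

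(ii) Put $\xi = \sqrt{q(1-q)}\, x_i$, define $\xi'$ and $\xi''$ in the same way, and impose only the relation $\xi' + \xi'' = \xi$. The dimension grows by one. The coordinate $x_i$ contributes $|\xi|^2/q$ to \eqref{crit} if $i \in I$, and $-|\xi|^2/(1-q)$ if $i \notin I$. If $I$ contains both new indices, the choice $\xi' = q'\xi/q$, $\xi'' = q''\xi/q$ reproduces the first contribution. If $I$ contains exactly one of them, say that of $x'$, the choice
\begin{equation*}
\xi' = -\frac{q'}{1-q}\,\xi, \qquad \xi'' = \frac{1-q''}{1-q}\,\xi
\end{equation*}
reproduces the second. If $I$ contains neither, take $\xi' = -\xi'' \neq 0$ and all other coordinates zero.

Perform $n-4$ replacements, exactly $k-2$ of them of type (ii), so that all weights become $1/\kappa$. We obtain a critical $k$-dimensional subspace of $\mathbb{C}^n$. If the columns of $A$ form an orthonormal basis of it, then by \eqref{crit} every $k \times k$ submatrix of $A$ has smallest singular value at most $1/\sqrt\kappa$.

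Finally, let $k = n-2$, and complete an arbitrary $A$ with orthonormal columns to a unitary matrix $(A \;\, A')$. For $|I| = n-2$ the row submatrices satisfy
\begin{equation*}
\sigma_{\min}^2(A_I) = 1 - \|A'_I\|_2^2 = \sigma_{\min}^2(A'_{I^c}).
\end{equation*}
So the upper bound for $k = n-2$ follows from Proposition \ref{pr1} applied to $A'$. The corollary is proved.

\end{document}
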